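# How Much of a Jacobian Does the Server Need? Sharp Thresholds for Compressed NTK Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural tangent kernel federated learning (NTK-FL), clients upload sample-wise Jacobians together with their current predictions. The Jacobians are large and get compressed, whereas the predictions arrive intact. We ask when further rounds can repair the compression error. For $N$ Gaussian Jacobian rows with random labels, we determine the best training loss that any server can reach with weights of bounded norm. The result covers a class of compressors that includes top-$k$ sparsification, sketching, and vector quantization. If a compressed row retains squared norm $D$, the best loss is $(1-D/N)_+$. Constantly many rounds approach this value, and $N/\ln^5N$ rounds cannot improve on it. Within this class, the critical upload for a heavily overparameterized model is $N/(2\ln2)$ bits per example. Sparsified NTK-FL converges when $D>N$ and diverges when $D<N$. On an infinitely wide two-layer ReLU network, it diverges in an explicit window of sample sizes, which opens when less than a fraction $3-2\sqrt2$ of the energy is retained.

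## 1. Introduction

Most federated algorithms communicate weights or gradients. Yue et al. (2022) proposed NTK-FL, in which the server receives one Jacobian per example, builds an empirical kernel, and evolves the model in closed form. To reduce the upload, their variant CP-NTK-FL discards small Jacobian entries. Their convergence theorem concerns exact Jacobians, and the compressed variant is supported by experiments.

The compressed protocol has an unusual structure. The server knows the Jacobian only approximately, but it learns the exact residual of every model it broadcasts. One might therefore expect coarse compression merely to cost additional rounds. This suggests a question: *how much of each Jacobian must be uploaded before additional rounds can make up for the rest?*

We show that the answer is a sharp threshold. Our contributions are listed below.

- We determine the optimal loss over all servers, for every compressor with log-concave likelihoods, and give an update that attains it. If example $i$ retains energy $D_i$, the threshold for fitting the data is $\sum_i1/D_i=1$.
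- We obtain the exact trade-off between bits per example and training loss within this class.
- We locate the stability boundary of sparsified NTK-FL itself, both for the Gaussian model and for the two-layer ReLU architecture of Yue et al. The boundary does not depend on how the server selects its evolution times.

## 2. Related Work

**Biased Compression.** Convergence guarantees for top-$k$ gradient methods typically use error feedback (Alistarh et al., 2018). Without it, Beznosikov et al. (2023) gave a three-client example that diverges exponentially. In tomography, Dong et al. (2019) stabilized iterations with an inexact transpose by adding a shift. Our update combines that idea with classical iterative refinement. We identify a shift that is optimal among all algorithms.

**Query and Communication Complexity.** A round of predictions is a product with the Jacobian, with no access to its transpose. Dereziński et al. (2026) showed that linearly many such products can be necessary even for an orthogonal system. Chen et al. (2026) determined the worst-case complexity for normal matrices, up to constants, from the location of the spectrum. Neither model gives the algorithm a compressed copy of the matrix. Such a copy generally destroys the rotational invariance used in those lower bounds. Vempala et al. (2020) and Ghadiri et al. (2024) bounded the worst-case communication of regression, up to constant or logarithmic factors, for general protocols. We treat a narrower family of protocols and obtain exact constants.

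**Random Matrices.** The closest antecedent of our stability results is due to Akemann et al. (2021). They showed that the eigenvalues of a product of two correlated complex Gaussian $N\times d$ matrices fill an ellipse. The origin leaves this ellipse when the squared correlation exceeds $N/d$. The boundaries in Theorems 2 and 3 agree with what this ellipse, suitably shifted, predicts. That spectral law does not cover sparsified matrices, training trajectories, or arbitrary servers.

Our proofs borrow leave-one-out resolvent estimates (Bai & Silverstein, 2010), kernel linearization (El Karoui, 2010), and the idea of following a posterior mean and covariance along a martingale (Eldan, 2013). Volterra equations for training losses appear in Paquette et al. (2021).

## 3. Background and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and set $\|\mathbf v\|_{\mathbf M}^2=\mathbf v^\top\mathbf M\mathbf v$. A term $o_P(1)$ tends to zero in probability as $N\to\infty$. Outputs are scalar, and the same $N$ examples take part in every round.

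### 3.1 NTK Evolution with Compressed Jacobians

Let $\mathbf J\in\mathbb R^{N\times d}$ be the Jacobian and $\hat{\mathbf J}$ its compressed version. Let $\mathbf r^{(k)}$ be the labels minus the predictions in round $k$, and let $L(\mathbf w^{(k)})=\|\mathbf r^{(k)}\|^2/N$. In its gradient-flow form, the NTK-FL update is

$$
\mathbf w^{(k+1)}=\mathbf w^{(k)}+\hat{\mathbf J}^\top\phi_{\tau_k}(\hat{\mathbf J}\hat{\mathbf J}^\top)\,\mathbf r^{(k)},\qquad \phi_\tau(h)=\int_0^\tau e^{-uh}\,du. \tag{1}
$$

The time $\tau_k$ corresponds to $\eta t^{(k)}/N$ in Yue et al., where it is selected from a finite grid of positive values.

### 3.2 Linearized Model and Compressors

In the linearized model, the predictions are $\mathbf J\mathbf w$ and $\mathbf w^{(0)}=\mathbf 0$. Each row $\mathbf g_i$ of $\mathbf J$ is turned into a message $M_i$. The compressor sees only that row, may depend on $i$, and may use independent private randomness. Any shared randomness is held fixed. Define

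$$
\mathbf m_i=\mathbb E[\mathbf g_i\mid M_i],\qquad \boldsymbol\Sigma_i=\operatorname{Cov}(\mathbf g_i\mid M_i),\qquad D_i=\|\mathbf m_i\|^2 .
$$

We call $D_i$ the *retained energy*. The matrix $\hat{\mathbf J}$ has rows $\mathbf m_i$, and $\mathbf E=\mathbf J-\hat{\mathbf J}$.

A *$K$-round server* receives the labels $\mathbf y$ and all messages. It then chooses $K$ vectors $\mathbf v$ adaptively, receives each $\mathbf J\mathbf v$ exactly, and outputs a weight vector. Its computation and randomness are unrestricted.

## 4. Proposed Server Update

Fix $\lambda>0$. For positive definite $\boldsymbol\Gamma\in\mathbb R^{d\times d}$ and symmetric $\mathbf A\in\mathbb R^{N\times N}$, put

$$
\mathbf A_{\boldsymbol\Gamma}=\Big(\mathbf I+\tfrac1N\hat{\mathbf J}\boldsymbol\Gamma^{-1}\hat{\mathbf J}^\top\Big)^{-1},\qquad \boldsymbol\Sigma(\mathbf A)=\frac1N\sum_iA_{ii}\boldsymbol\Sigma_i .
$$

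**First**, the server fixes a deterministic solution of

$$
\boldsymbol\Gamma=\lambda\mathbf I+\mathbb E\,\boldsymbol\Sigma(\mathbf A_{\boldsymbol\Gamma}). \tag{2}
$$

The assumptions below imply $\boldsymbol\Sigma_i\preceq\mathbf I$. Brouwer's theorem therefore gives a solution with $\lambda\mathbf I\preceq\boldsymbol\Gamma\preceq(1+\lambda)\mathbf I$. **Second**, in each round the server sets

$$
\mathbf w^{(k+1)}=\big(N\boldsymbol\Gamma+\hat{\mathbf J}^\top\hat{\mathbf J}\big)^{-1}\hat{\mathbf J}^\top\big(\mathbf r^{(k)}+\hat{\mathbf J}\mathbf w^{(k)}\big). \tag{3}
$$

This is ridge regression on the corrected labels $\mathbf y-\mathbf E\mathbf w^{(k)}$. The penalty $\boldsymbol\Gamma-\lambda\mathbf I$ charges each weight vector for the error it will create through the discarded part of the Jacobian.

## 5. Analysis of Algorithms

Let $\mathcal L$ be the class of laws with density $e^{-\|\mathbf x\|^2/2}h(\mathbf x)$ on an affine subspace, where $h$ is log-concave. Point masses are included.

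**Assumption 1** (Data). *The entries of $\mathbf J$ are independent $\mathcal N(0,1)$ variables, and $d\le N^{O(1)}$. The labels are independent uniform signs, independent of $\mathbf J$.*

**Assumption 2** (Log-Concave Compression). *The law of $\mathbf g_i$ given $M_i$ belongs to $\mathcal L$ almost surely.*

Assumption 2 holds whenever the rows producing a given message form a convex set. Examples are top-$k$, thresholding, signs, rounding, linear sketches, and nearest-neighbor vector quantizers. It also holds for log-concave likelihoods, such as Gaussian noise and stochastic rounding. Several such uploads of the same row count as one message.

Let $\chi(\kappa)=\sum_i\mathbb E\,(N\kappa+D_i)^{-1}$. For $\lambda>0$, let $\ell_\lambda$ be the unique solution in $(0,1]$ of

$$
\frac{\lambda}{\ell+\lambda}+\chi(\ell+\lambda)=1, \tag{4}
$$

and let $\ell_0=\inf\{\ell>0:\chi(\ell)\le1\}$.

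**Theorem 1.** *Under Assumptions 1 and 2, fix $\lambda>0$.*

*(i) The output of every server with $K\le N/\ln^5N$ rounds satisfies*
$$L(\mathbf w)+\lambda\|\mathbf w\|^2\ge\ell_\lambda-o_P(1).$$

*(ii) For each fixed $k\ge1$, update (3) satisfies*
$$L(\mathbf w^{(k)})+\lambda\|\mathbf w^{(k)}\|^2\le\ell_\lambda+\lambda^{-1}(1+\lambda)^{1-k}+o_P(1).$$

*(iii) We have $\ell_0\le\ell_\lambda\le\ell_0+\sqrt\lambda$. Consequently, every server in (i) with $\|\mathbf w\|=O_P(1)$ has loss at least $\ell_0-o_P(1)$. For each $\varepsilon>0$, loss $\ell_0+\varepsilon+o_P(1)$ is attained with bounded norm in a number of rounds depending only on $\varepsilon$.*

The proof is in Appendices A and B. The norm condition in (iii) says that the loss on a fresh example, which equals $1+\|\mathbf w\|^2$, stays bounded.

**Remark 1** (Only Energy Matters). If $D_i=D$ for all $i$, then $\ell_0=(1-D/N)_+$. This is the loss of least squares with $D$ exact features, regardless of how the compressor distributes its accuracy over directions. For unequal deterministic energies, $\ell_0=0$ exactly when $\sum_i1/D_i\le1$.

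**Remark 2** (Number of Rounds). The horizon in (i) is optimal up to the logarithm. When $d\ge2N$, querying $2N$ coordinate vectors reveals enough columns to interpolate with bounded norm.

**Corollary 1** (Bits per Example). *Under Assumption 1 with $d\ge N$, the infimum of $\ell_0$ over $B$-bit compressors satisfying Assumption 2 is*
$$\Big(1-\frac dN\big(1-2^{-2B/d}\big)\Big)_++o(1).$$

The proof is in Appendix C. For $d>N$, the critical budget is thus $\frac d2\log_2\frac d{d-N}$ bits. It is asymptotic to $N/(2\ln2)$ when $d/N\to\infty$.

We next turn to the original update (1). Let the compressor zero out entries of magnitude at most $\theta>0$. By symmetry, $\mathbf m_i$ is the sparsified row itself. The retained fraction of energy is

$$q=\mathbb E\big[g^2\mathbb 1(|g|>\theta)\big],\qquad g\sim\mathcal N(0,1),$$

and we write $D=qd$.

Fix a finite grid of positive numbers. We call an iteration *stable* if there are $c,C>0$ with the following property: for each fixed $k$, with probability tending to one, $L(\mathbf w^{(k)})\le Ce^{-ck}$ for all choices of $t_0,\dots,t_{k-1}$ in the grid. We call it *unstable* if the same holds with the conclusion $L(\mathbf w^{(k)})\ge ce^{ck}$. Both notions cover selection by training or validation loss.

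**Theorem 2.** *Under Assumption 1, let $N/d\to\gamma\in[0,1)$ and $D/N\to\xi\in(0,\infty)$, with $\gamma\xi<1$. Sparsified NTK-FL with $\tau_k=t_k/D$ is stable if $\xi>1$ and unstable if $\xi<1$.*

Hence NTK-FL reaches the optimal threshold. Below the threshold it diverges, whereas update (3) can approach the optimal loss $1-\xi$.

Finally, consider the network

$$f(\mathbf w;\mathbf x)=\frac1{\sqrt n}\sum_{r=1}^nc_r\max(\mathbf v_r^\top\mathbf x,0).$$

The signs $c_r$ are fixed, the $\mathbf v_r$ are initialized independently from $\mathcal N(\mathbf 0,\mathbf I)$, and the initial output is subtracted. The inputs are independent $\mathcal N(\mathbf 0,\mathbf I/d_1)$ vectors in $\mathbb R^{d_1}$, and the labels are independent uniform signs. In every round, clients recompute their Jacobians and zero out entries of magnitude at most $\theta/\sqrt{nd_1}$, with $\theta$ fixed.

**Theorem 3.** *Let $n\to\infty$, and then let $N\to\infty$ with $N/d_1\to\gamma\in(0,\infty)$. Sparsified NTK-FL with $\tau_k=t_k$ is stable if*
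$$q(2+\gamma)^2>\gamma(1+q)^2,$$
*and unstable if the reverse strict inequality holds. In particular, it is stable for every $\gamma$ when $q>3-2\sqrt2$. When $q<3-2\sqrt2$, it is unstable on a bounded interval of $\gamma$ containing $2$.*

The proofs of Theorems 2 and 3 are in Appendix D.

**Remark 3** (Width Does Not Help). Sparsification keeps the same input coordinates in every active neuron, so its error does not average out over the width. Theorem 3 concerns update (1) only. ReLU Jacobians have structure that a different server could exploit.

## 6. Numerical Values

The following numbers evaluate the formulas above. They are not training experiments.

**Gaussian Jacobians.** The table gives the critical ratio $N/d$ from Theorem 1.

| Compressor | Critical $N/d$ |
|---|---|
| Sign of every entry | 0.64 |
| Thresholding, 80% sparsity | 0.65 |
| Thresholding, 90% sparsity | 0.44 |
| Thresholding, 99% sparsity | 0.08 |
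| Best quantizer, one bit per entry | 0.75 |

**ReLU Network.** Half of the Jacobian entries are already zero, so $q=3-2\sqrt2$ corresponds to about 98.7% sparsity. In this model, sparsity of 80%–90% is stable for every $\gamma$. At 99% sparsity, training diverges for approximately $0.97<N/d_1<4.12$ and converges on both sides of that interval.

## 7. Conclusion and Future Work

Exact predictions compensate for compressed Gaussian Jacobians once the harmonic mean of the retained energies reaches the number of examples. Below that point, even a nearly linear number of rounds leaves an explicit loss.

Our lower bound does not cover compressors that combine several examples or adapt to the server's broadcasts. Theorems 2 and 3 take the dimension to infinity before the number of rounds and leave the boundary cases open. Extensions in these directions, and to deep networks, remain for future work.

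## Appendix A. What the Predictions Reveal

We use three published facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). Every law in $\mathcal L$ has covariance at most $\mathbf I$ (Brascamp & Lieb, 1976).

**(F2)** If $Z$ has a log-concave density $p$ on $\mathbb R$, then $\mathbb P(p(Z)\le c\sup p)\le c$ (Lovász & Vempala, 2007, Lemma 5.6).

**(F3)** Let $\mathbf X_s$ be square-integrable symmetric $m\times m$ martingale differences, and let $\mathbb E_-$ denote expectation given the past. Put $\mathbf V_s=\sum_{r\le s}(\mathbf X_r^2+\mathbb E_-\mathbf X_r^2)$. Then

$$\mathbb P\Big(\exists s:\Big\|\sum_{r\le s}\mathbf X_r\Big\|\ge x,\ \|\mathbf V_s\|\le v\Big)\le2me^{-x^2/(2v)}.$$

This follows from the self-normalized bound of Howard et al. (2020, Lemma 3 and Theorem 1). It applies to vectors and rectangular matrices through symmetric dilation.

The class $\mathcal L$ is closed under translation and under conditioning on a linear functional. We first show that one exact measurement moves the mean very little, in any dimension.

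**Lemma 1.** *Let $\mathbf x$ have a law in $\mathcal L$, and let $\boldsymbol\delta=\mathbb E[\mathbf x\mid\mathbf v^\top\mathbf x]-\mathbb E\mathbf x$. Then $\mathbb P(\|\boldsymbol\delta\|^2>4+4u)\le e^{-u}$ for all $u\ge0$.*

*Proof.* The claim is trivial if $\mathbf v^\top\mathbf x$ is constant. Otherwise, choose orthonormal coordinates on the supporting subspace so that we condition on $x_1$. Let $p$ be the density of $x_1$, and let $\mathbf m(s)=\mathbb E[\mathbf x\mid x_1=s]$. By (F1),

$$\Phi(s,\mathbf z)=\int_{x_1=s}e^{-\|\mathbf x-\mathbf z\|^2/2}h(\mathbf x)$$

is jointly log-concave. We have $\Phi(s,\mathbf 0)=p(s)$, and Jensen's inequality gives $\Phi(s,\mathbf z)\ge p(s)e^{\mathbf z^\top\mathbf m(s)-\|\mathbf z\|^2/2}$. Therefore

$$p(s)p(s')e^{\mathbf z^\top(\mathbf m(s)-\mathbf m(s'))-\|\mathbf z\|^2}\le\Phi(s,\mathbf z)\Phi(s',-\mathbf z)\le p\big(\tfrac{s+s'}2\big)^2\le(\sup p)^2.$$

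Take $\mathbf z=(\mathbf m(s)-\mathbf m(s'))/2$ and write $U(s)=\ln(\sup p/p(s))$. Then

$$\|\mathbf m(s)-\mathbf m(s')\|^2\le4U(s)+4U(s').$$

By (F2), $\mathbb P(U(x_1)>u)\le e^{-u}$, so $\mathbb EU(x_1)\le1$. Averaging over $s'\sim p$ gives $\|\boldsymbol\delta\|^2\le4U(x_1)+4$. ∎

Let $\mathcal T$ denote everything the server has seen, including its own randomness.

**Lemma 2.** *Let $K=O(N/\ln^5N)$. Let $\mathbf A$ be a symmetric matrix determined by the messages, with $\|\mathbf A\|\le1$. Then*

$$\big\|\tfrac1N\mathbb E[\mathbf E^\top\mathbf A\mathbf E\mid\mathcal T]-\boldsymbol\Sigma(\mathbf A)\big\|=o_P(1),\qquad\big\|\tfrac1N\mathbb E[\mathbf E^\top\mathbf A\mathbf y\mid\mathcal T]\big\|=o_P(1).$$

*Proof.* Condition on the messages, the labels, and the server's randomness. Reveal the $NK$ replies one at a time, round by round. Each query is determined by the past, and each reply involves one row. By induction, the rows of $\mathbf E$ remain conditionally independent, with laws in $\mathcal L$.

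Let $\bar{\mathbf E}$ be the current conditional mean, with rows $\bar{\mathbf e}_j$. Initially it is zero. Step $s$ changes the mean of one row by $\boldsymbol\delta_s$ and its covariance by $\boldsymbol\Delta_s$, where

$$\mathbb E_-\boldsymbol\delta_s=\mathbf 0,\qquad\mathbb E_-[\boldsymbol\delta_s\boldsymbol\delta_s^\top+\boldsymbol\Delta_s]=\mathbf 0,\qquad\|\boldsymbol\Delta_s\|\le1.$$

Write $\Lambda=\ln N$. Each bound below holds outside an event of probability $N^{-10}$, given the preceding bounds, and we use $O(N^2)$ of them. At this level, (F3) gives deviations $O(\sqrt{v\Lambda})$. Lemma 1 gives $\|\boldsymbol\delta_s\|^2\lesssim\Lambda$ and $\mathbb E_-\|\boldsymbol\delta_s\|^4\lesssim1$.

*Step 1.* The sum $\sum_s\boldsymbol\Delta_s$ telescopes row by row, so its norm is at most $N$. Both $\boldsymbol\delta_s\boldsymbol\delta_s^\top+\boldsymbol\Delta_s$ and $\mathbb E_-[\boldsymbol\delta_s\boldsymbol\delta_s^\top]+\boldsymbol\Delta_s$ are martingale differences with $v\lesssim NK\Lambda^2$. Hence

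$$\Big\|\sum_s\big(\boldsymbol\delta_s\boldsymbol\delta_s^\top+\mathbb E_-[\boldsymbol\delta_s\boldsymbol\delta_s^\top]\big)\Big\|\lesssim N+\sqrt{NK\Lambda^3}\lesssim N. \tag{5}$$

*Step 2.* Each row is updated $K$ times. By (5), the martingale $\bar{\mathbf E}$ has $v\lesssim K\Lambda+N\lesssim N$. Thus $\|\bar{\mathbf E}\|^2\lesssim N\Lambda$ at all times.

*Step 3.* Put $\mathbf b_i=\sum_jA_{ij}\bar{\mathbf e}_j$. Since $\sum_jA_{ij}^2\le1$, this martingale has $v\lesssim\Lambda$ per round. Thus $\|\mathbf b_i\|^2\lesssim K\Lambda^2$ at all times, and $\mathbf b_i$ moves by $O(\Lambda)$ within any round.

At the start of a round, $\sum_i\mathbf b_i\mathbf b_i^\top=\bar{\mathbf E}^\top\mathbf A^2\bar{\mathbf E}$ has norm $O(N\Lambda)$. If step $s$ concerns row $i$, let $\mathbf c_s$ be the value of $\mathbf b_i$ just before that step. Summing over rounds, we obtain

$$\|\mathbf c_s\|^2\lesssim K\Lambda^2,\qquad\Big\|\sum_s\mathbf c_s\mathbf c_s^\top\Big\|\lesssim NK\Lambda^2. \tag{6}$$

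*Step 4.* By conditional independence, the conditional mean of $\mathbf E^\top\mathbf A\mathbf E$ equals $\bar{\mathbf E}^\top\mathbf A\bar{\mathbf E}$ plus the sum of the current row covariances weighted by $A_{ii}$. It starts at $N\boldsymbol\Sigma(\mathbf A)$ and has increments

$$\mathbf X_s=\boldsymbol\delta_s\mathbf c_s^\top+\mathbf c_s\boldsymbol\delta_s^\top+A_{ii}(\boldsymbol\delta_s\boldsymbol\delta_s^\top+\boldsymbol\Delta_s).$$

These satisfy

$$\mathbf X_s^2\preceq3\|\mathbf c_s\|^2\boldsymbol\delta_s\boldsymbol\delta_s^\top+3\|\boldsymbol\delta_s\|^2\mathbf c_s\mathbf c_s^\top+3(1+\|\boldsymbol\delta_s\|^2)^2\mathbf I.$$

The vector $\mathbf c_s$ is determined by the past, so (5) and (6) give $v\lesssim NK\Lambda^3$. The total change is therefore $O(\sqrt{NK}\Lambda^2)=o(N)$. This proves the first claim.

For the second claim, orthogonality of martingale increments gives $\mathbb E\|\bar{\mathbf E}^\top\mathbf A\mathbf y\|^2\lesssim K\|\mathbf A\mathbf y\|^2\le KN$. ∎

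If $\mathbf v$ and $\mathbf v'$ lie in the span of the queries, then $\mathbf E\mathbf v$ and $\mathbf E\mathbf v'$ are known to the server. Lemma 2 then gives, uniformly in such vectors,

$$
\begin{aligned}
\tfrac1N(\mathbf E\mathbf v)^\top\mathbf A\mathbf E\mathbf v'&=\mathbf v^\top\boldsymbol\Sigma(\mathbf A)\mathbf v'+o_P(1)\|\mathbf v\|\|\mathbf v'\|,\\
\tfrac1N\mathbf y^\top\mathbf A\mathbf E\mathbf v&=o_P(1)\|\mathbf v\|,\\
\tfrac1N\mathbf y^\top\mathbf A\mathbf y&=\tfrac1N\operatorname{tr}\mathbf A+o_P(1).
\end{aligned}\tag{7}
$$

The last line holds because $\operatorname{Var}(\mathbf y^\top\mathbf A\mathbf y\mid\mathbf A)\le2N$.

## Appendix B. Proof of Theorem 1

Let $\boldsymbol\Gamma$ be the solution of (2) chosen in Section 4, and put $\mathbf A=\mathbf A_{\boldsymbol\Gamma}$. Set $\mathbf u_i=\mathbf m_i/\sqrt N$ and $\mathbf G=(\boldsymbol\Gamma+\sum_i\mathbf u_i\mathbf u_i^\top)^{-1}$. Constants may depend on $\lambda$, and matrix errors are in operator norm.

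**Lemma 3.** *We have $\boldsymbol\Sigma(\mathbf A)=\boldsymbol\Gamma-\lambda\mathbf I+o_P(1)$ and $\frac1N\operatorname{tr}\mathbf A=\ell_\lambda+o_P(1)$.*

*Proof.* By conditional Jensen, every fixed vector $\mathbf z$ satisfies

$$\mathbb E(\mathbf z^\top\mathbf u_i)^2\le\|\mathbf z\|^2/N,\qquad\mathbb E(\mathbf z^\top\mathbf u_i)^4\le3\|\mathbf z\|^4/N^2. \tag{8}$$

Let $\mathbf G_i$ and $\mathbf G_{ij}$ omit the indicated rows, and let $\bar{\mathbf G}=\mathbb E\mathbf G$. The Woodbury and Sherman–Morrison formulas give

$$A_{ii}=\frac1{1+\mathbf u_i^\top\mathbf G_i\mathbf u_i},\qquad\mathbf G\mathbf u_i=A_{ii}\mathbf G_i\mathbf u_i,\qquad\mathbf G_i-\mathbf G=A_{ii}\mathbf G_i\mathbf u_i\mathbf u_i^\top\mathbf G_i.$$

In particular, $\mathbb E\mathbf G_i=\bar{\mathbf G}+O(1/N)$. The Efron–Stein inequality and (8) give

$$\operatorname{Var}(\mathbf z^\top\mathbf G_i\mathbf z)\le\sum_{j\ne i}\mathbb E(\mathbf z^\top\mathbf G_{ij}\mathbf u_j)^4\lesssim\|\mathbf z\|^4/N.$$

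Define the independent variables $a_i=(1+\mathbf u_i^\top\bar{\mathbf G}\mathbf u_i)^{-1}$. Operator convexity of the inverse gives $\bar{\mathbf G}\succeq(\boldsymbol\Gamma+\mathbf I)^{-1}$, so $a_i\|\mathbf u_i\|^2\lesssim1$. Since $|A_{ii}-a_i|\le a_i|\mathbf u_i^\top(\mathbf G_i-\bar{\mathbf G})\mathbf u_i|$, we get

$$\mathbb E(A_{ii}-a_i)^2\lesssim1/N. \tag{9}$$

Thus $\boldsymbol\Sigma(\mathbf A)$ is within $O(N^{-1/2})$ of $\frac1N\sum_ia_i\boldsymbol\Sigma_i$ in expected norm. The latter matrix concentrates around its mean by (F3). Together with (2), this proves the first claim. Likewise, $\frac1N\operatorname{tr}\mathbf A=\bar a+o_P(1)$, where $\bar a=\frac1N\sum_i\mathbb Ea_i$.

It remains to identify $\bar a$. Taking expectations in $\mathbf G\mathbf G^{-1}=\mathbf I$ yields

$$\mathbf I=\bar{\mathbf G}\boldsymbol\Gamma+\sum_i\mathbb E[A_{ii}\mathbf G_i\mathbf u_i\mathbf u_i^\top].$$

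Test each summand against two unit vectors. Hölder's inequality, (8), and (9) show that replacing $A_{ii}$ by $a_i$ costs $O(N^{-3/2})$ per summand. By independence, replacing $\mathbf G_i$ by $\bar{\mathbf G}$ then costs $O(N^{-2})$. Substituting (2) and using (9) again gives

$$\mathbf I=\bar{\mathbf G}\Big(\lambda\mathbf I+\frac1N\sum_i\mathbb E\big[a_i(\boldsymbol\Sigma_i+\mathbf m_i\mathbf m_i^\top)\big]\Big)+O(N^{-1/2}).$$

The retained and discarded parts now recombine, because $\boldsymbol\Sigma_i+\mathbf m_i\mathbf m_i^\top=\mathbb E[\mathbf g_i\mathbf g_i^\top\mid M_i]$. With $\kappa=\lambda+\bar a$, we obtain

$$\mathbf I=\bar{\mathbf G}(\kappa\mathbf I+\mathbf Q)+O(N^{-1/2}),\qquad\mathbf Q=\frac1N\sum_i\mathbb E[a_i(\mathbf g_i\mathbf g_i^\top-\mathbf I)].$$

For symmetric $\mathbf M$, we have $\operatorname{Var}(\mathbf g_i^\top\mathbf M\mathbf g_i)=2\|\mathbf M\|_F^2$. Since $0\le a_i\le1$, duality gives $\|\mathbf Q\|_F\le\sqrt2$. By (8), $\mathbb E\|\mathbf Q\mathbf u_i\|^2\le2/N$. Moreover,

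$$\Big|a_i-\frac\kappa{\kappa+\|\mathbf u_i\|^2}\Big|\le\frac{|\mathbf u_i^\top(\kappa\bar{\mathbf G}-\mathbf I)\mathbf u_i|}{\kappa+\|\mathbf u_i\|^2}\lesssim\|\mathbf Q\mathbf u_i\|+N^{-1/2}.$$

Averaging gives $\lambda/\kappa+\chi(\kappa)=1+O(N^{-1/2})$. On $[\lambda,1+\lambda]$, the left side has derivative at most $-\lambda/(1+\lambda)^2$. Comparison with (4) gives $\bar a=\ell_\lambda+O(N^{-1/2})$. ∎

*Proof of Theorem 1.* Let $\mathbf W=\mathbf G\hat{\mathbf J}^\top/N$. Completing the square gives, for all $\mathbf z$ and $\mathbf w$,

$$\tfrac1N\|\mathbf z-\hat{\mathbf J}\mathbf w\|^2+\|\mathbf w\|_{\boldsymbol\Gamma}^2=\tfrac1N\mathbf z^\top\mathbf A\mathbf z+\|\mathbf w-\mathbf W\mathbf z\|_{\mathbf G^{-1}}^2. \tag{10}$$

At the cost of one more round, assume that the server queries its output $\mathbf w$. Take $\mathbf z=\mathbf y-\mathbf E\mathbf w$ in (10), and apply (7) and Lemma 3:

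$$L(\mathbf w)+\lambda\|\mathbf w\|^2=\ell_\lambda+\|\mathbf w-\mathbf W(\mathbf y-\mathbf E\mathbf w)\|_{\mathbf G^{-1}}^2+o_P(1)(1+\|\mathbf w\|^2). \tag{11}$$

This proves (i) when $\|\mathbf w\|^2\le1/\lambda$. Otherwise (i) is immediate from $\ell_\lambda\le1$.

For (ii), update (3) reads $\mathbf w^{(k+1)}=\mathbf W(\mathbf y-\mathbf E\mathbf w^{(k)})$. Its increments $\mathbf s_k=\mathbf w^{(k+1)}-\mathbf w^{(k)}$ satisfy $\mathbf s_0=\mathbf W\mathbf y$ and $\mathbf s_k=-\mathbf W\mathbf E\mathbf s_{k-1}$. Taking $\mathbf w=\mathbf W\mathbf z$ and $\mathbf w=\mathbf 0$ in (10) gives

$$\|\mathbf W\mathbf z\|_{\boldsymbol\Gamma}^2\le\tfrac1N\mathbf z^\top\mathbf A\mathbf z,\qquad\|\mathbf W\mathbf z\|_{\mathbf G^{-1}}^2\le\tfrac1N\|\mathbf z\|^2.$$

Hence $\|\mathbf s_0\|_{\boldsymbol\Gamma}^2\le1$. Since $\boldsymbol\Gamma-\lambda\mathbf I\preceq\boldsymbol\Gamma/(1+\lambda)$, (7) and Lemma 3 give

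$$\|\mathbf s_k\|_{\boldsymbol\Gamma}^2\le\Big(\frac1{1+\lambda}+o_P(1)\Big)\|\mathbf s_{k-1}\|_{\boldsymbol\Gamma}^2.$$

In particular, $\mathbf w^{(k)}$ is bounded in probability. At $\mathbf w=\mathbf w^{(k)}$, the middle term of (11) is

$$\|\mathbf s_k\|_{\mathbf G^{-1}}^2\le\tfrac1N\|\mathbf E\mathbf s_{k-1}\|^2\le(1+o_P(1))\|\mathbf s_{k-1}\|^2\le\lambda^{-1}(1+\lambda)^{1-k}+o_P(1).$$

The second inequality uses (7) with the identity in place of $\mathbf A$. This proves (ii).

For (iii), put $\kappa=\ell_\lambda+\lambda$. The function $x\chi(x)$ is nondecreasing, so $\ell_\lambda\chi(\ell_\lambda)\le\kappa\chi(\kappa)=\ell_\lambda$. Hence $\ell_0\le\ell_\lambda$. Cauchy–Schwarz gives $(1/\chi)'\ge1$, and therefore

$$1+\lambda/\ell_\lambda=1/\chi(\kappa)\ge1+\kappa-\ell_0.$$

It follows that $(\ell_\lambda-\ell_0)^2\le\ell_\lambda(\ell_\lambda-\ell_0)\le\lambda$. The remaining assertions follow from (i) and (ii) by taking $\lambda$ small and then $k$ large. ∎

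## Appendix C. Proof of Corollary 1

Put $D_B=d(1-2^{-2B/d})$. The Gaussian rate–distortion bound states that a $B$-bit message leaves $\mathbb E\|\mathbf g_i-\mathbf m_i\|^2\ge d\,2^{-2B/d}$ (Cover & Thomas, 2006, Chapter 10). Hence $\mathbb ED_i\le D_B$. Jensen's inequality gives $\chi(\ell)\ge(\ell+D_B/N)^{-1}$, so $\ell_0\ge(1-D_B/N)_+$.

For attainability we use Shannon's random coding argument. The case $B\le\sqrt N$ is trivial, since then $D_B=o(N)$. Otherwise let $\alpha^2=1-2^{-2(B-\sqrt N)/d}$, so that $d\alpha^2\ge D_B-2\sqrt N$.

A spherical cap $\{\mathbf u:\mathbf c^\top\mathbf u\ge\alpha\}$ has area at least that of its base. Its normalized measure is therefore at least $(1-\alpha^2)^{d/2}/(2d)$. Caps around $2^{B-1}$ independent uniform unit vectors leave an expected fraction at most $\exp(-2^{\sqrt N}/(4d))=o(1)$ uncovered. Fix a codebook that does at least this well, and add the negatives of its codewords.

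Send the codeword $\mathbf c$ that maximizes $\mathbf c^\top\mathbf g_i$. The cells are convex cones, so Assumption 2 holds. The maximum is always nonnegative, and it is at least $(1-o(1))\alpha\sqrt d$ with probability $1-o(1)$. By Markov's inequality, this event also has conditional probability $1-o_P(1)$ given $\mathbf c$. Hence

$$\|\mathbf m_i\|\ge\mathbb E[\mathbf c^\top\mathbf g_i\mid\mathbf c]\ge(1-o_P(1))\alpha\sqrt d.$$

For fixed $\varepsilon>0$ and $\ell=(1-D_B/N)_++\varepsilon$, we obtain $\chi(\ell)\le(1+\varepsilon)^{-1}+o(1)$. Thus $\ell_0\le\ell$ for large $N$. ∎

## Appendix D. Proofs of Theorems 2 and 3

Let $\mu$ be the Marchenko–Pastur law with mean one and ratio $\gamma$, with $\mu=\delta_1$ when $\gamma=0$. For $\gamma<1$, its support is bounded away from zero and $\int s^{-1}d\mu=1/(1-\gamma)$. For $\gamma,\rho>0$, its Stieltjes transform (Bai & Silverstein, 2010) gives

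$$\int\frac{\rho\,d\mu(s)}{s+\rho}=\frac{\sqrt{(1+\gamma+\rho)^2-4\gamma}-(1-\gamma+\rho)}{2\gamma}. \tag{12}$$

**Lemma 4.** *Under Assumption 1 with thresholding, let $N/d\to\gamma\in[0,\infty)$ and $D/N\to\xi\in(0,\infty)$, with $\gamma\xi<1$. Fix $\rho\ge0$, and suppose that $\rho>0$ or $\gamma<1$. Put $\mathbf S=\hat{\mathbf J}\hat{\mathbf J}^\top/D$ and*

$$\Theta=\frac{1-\gamma\xi}\xi\int\frac s{(s+\rho)^2}\,d\mu(s).$$

*The recursion*

$$\mathbf r^{(k+1)}=\mathbf r^{(k)}-\big(\mathbf J\hat{\mathbf J}^\top/D+\rho\mathbf I\big)\phi_{t_k}(\mathbf S+\rho\mathbf I)\mathbf r^{(k)},\qquad\mathbf r^{(0)}=\mathbf y, \tag{13}$$

*is stable if $\Theta<1$ and unstable if $\Theta>1$.*

*Proof.* For fixed $k$ there are finitely many schedules. It therefore suffices to treat a deterministic infinite schedule, with constants that are uniform over schedules.

*Step 1: the spectrum.* Integration by parts gives $\mathbb E[g^4\mathbb 1(|g|>\theta)]\le(\theta^2+3)q$. Also $\theta^2=O(\ln d)$, because $qd\to\infty$. Hence $D_i/N\to\xi$ in probability.

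The spectral law of $\mathbf S$ converges to $\mu$. For $\gamma>0$, $\theta$ converges and this is the Marchenko–Pastur theorem. For $\gamma=0$, it follows from

$$\tfrac1N\mathbb E\|\mathbf S-\mathbf I\|_F^2\le(\theta^2+3)/D+N/d\to0.$$

We claim that $\mathbb E|\psi(\mathbf S)_{ii}-\int\psi\,d\mu|\to0$ for every continuous $\psi$ on $[0,\infty]$. For $\psi(s)=1/(1+s/z)$ with $z>0$, we have $\psi(\mathbf S)=\mathbf A_{\boldsymbol\Gamma}$ with $\boldsymbol\Gamma=(zD/N)\mathbf I$. The proof of (9) applies to this $\boldsymbol\Gamma$. Invariance under signed permutations makes $\bar{\mathbf G}$ scalar, so $a_i$ depends only on $D_i/N$ and concentrates. Exchangeability identifies the limit as $\int\psi\,d\mu$. These functions and the constants span a dense subspace of $C[0,\infty]$, which proves the claim.

By (F3), $\frac1N\sum_i\boldsymbol\Sigma_i=(1-q)\mathbf I+o_P(1)$, and $q\to\gamma\xi$. Consequently,

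$$\boldsymbol\Sigma(\psi(\mathbf S))=(1-\gamma\xi)\Big(\int\psi\,d\mu\Big)\mathbf I+o_P(1). \tag{14}$$

*Step 2: the limiting loss.* Write $\mathbf H=\mathbf S+\rho\mathbf I$, $h=s+\rho$, and $T_k=\sum_{j<k}t_j$. Define

$$\mathbf v_k=D^{-1}\hat{\mathbf J}^\top\phi_{t_k}(\mathbf H)\mathbf r^{(k)},\qquad\mathbf z_0=\mathbf y,\qquad\mathbf z_{k+1}=-\mathbf E\mathbf v_k.$$

The $\mathbf v_k$ are admissible adaptive queries. Recursion (13) becomes $\mathbf r^{(k+1)}=e^{-t_k\mathbf H}\mathbf r^{(k)}+\mathbf z_{k+1}$, so

$$\mathbf r^{(k)}=\sum_{j\le k}e^{-(T_k-T_j)\mathbf H}\mathbf z_j.$$

For $j<k$, put

$$P_h(j,k)=e^{-(T_{k-1}-T_j)h}-e^{-(T_k-T_j)h}=h\,\phi_{t_{k-1}}(h)\,e^{-(T_{k-1}-T_j)h}.$$

Let $\nu$ be the law of $h$ under the probability measure proportional to $sh^{-2}d\mu(s)$. We claim that $\frac1N\mathbf z_k^\top\psi(\mathbf S)\mathbf z_m\to C_{km}\int\psi\,d\mu$ in probability for all $\psi\in C[0,\infty]$. Here $C_{00}=1$, and otherwise

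$$C_{km}=\Theta\sum_{j<k,\ l<m}C_{jl}\int P_h(j,k)P_h(l,m)\,d\nu(h). \tag{15}$$

We argue by induction on $\max(k,m)$. Expand $\mathbf v_{k-1}^\top\mathbf v_{m-1}$ and apply the hypothesis to the functions $sh^{-2}P_h(j,k)P_h(l,m)$, which belong to $C[0,\infty]$. This shows that $(1-\gamma\xi)\mathbf v_{k-1}^\top\mathbf v_{m-1}$ converges to the right side of (15). In particular, the queries are bounded in probability. Equations (7) and (14) then give the claim, including the cases $k=0$ or $m=0$.

The loss in round $k$ therefore converges in probability to

$$L_k=\sum_{j,l\le k}C_{jl}\int e^{-(2T_k-T_j-T_l)h}\,d\mu(s). \tag{16}$$

*Step 3: two random walks.* For $h>0$, $P_h(j,\cdot)$ is a probability distribution on the integers above $j$. Start two walks $Y_p,Y_p'$ at zero. At each step, draw a common $h\sim\nu$ and move the walks independently according to $P_h$. Iterating (15) gives

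$$C_{km}=\sum_{p\ge0}\Theta^p\,\mathbb P(Y_p=k,\ Y_p'=m).$$

Let $b>0$ be the smallest grid value times $\rho+\min\operatorname{supp}\mu$. Given the past, a jump exceeds $m$ with probability at most $e^{-bm}$. For $0<\beta<b$, it follows that

$$\mathbb Ee^{\beta Y_p}\le R(\beta)^p,\qquad R(\beta)=\frac{(1-e^{-b})e^\beta}{1-e^{\beta-b}},$$

and $R(\beta)\to1$ as $\beta\to0$.

If $\Theta<1$, choose $\beta$ with $\Theta R(\beta)<1$. Then (16) gives

$$L_k\le\sum_p\Theta^p\,\mathbb Ee^{-\beta(k-Y_p)}\le\frac{e^{-\beta k}}{1-\Theta R(\beta)}.$$

Now suppose $\Theta>1$. Given the values of $h$, the walks are independent and identically distributed. By Jensen's inequality,

$$L_k\ge C_{kk}\ge\sum_{p\le k}\Theta^p\,\mathbb P(Y_p=k)^2.$$

Given $h$, a jump from below $k$ that reaches or passes $k$ lands on $k$ with probability $1-e^{-t_{k-1}h}$. Hence $\sum_p\mathbb P(Y_p=k)\ge1-e^{-b}$. For a small fixed $\varepsilon>0$, the terms with $p\le\varepsilon k$ contribute at most

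$$\mathbb P(Y_{\lfloor\varepsilon k\rfloor}\ge k)\le R(b/2)^{\varepsilon k}e^{-bk/2}\to0.$$

Cauchy–Schwarz now gives $L_k\ge\Theta^{\varepsilon k}(1-e^{-b})^2/(4k)$ for large $k$. It also gives $L_k\ge(1-e^{-b})^2/(k+1)$ for every $k$. Together these bounds prove instability. ∎

*Proof of Theorem 2.* Since $\phi_{t/D}(D\mathbf S)=\phi_t(\mathbf S)/D$, the residuals follow (13) with $\rho=0$. In this case

$$\Theta=\frac{1-\gamma\xi}{\xi(1-\gamma)},$$

so $\Theta-1$ has the sign of $1-\xi$. ∎

*Proof of Theorem 3.* Write $\mathbf x_i=\mathbf g_i/\sqrt{d_1}$, and let $\hat{\mathbf x}_i$ be obtained by thresholding $\mathbf g_i$ at $\theta$. The sparsified Jacobian row consists of the blocks $n^{-1/2}c_r\mathbb 1(\mathbf v_r^\top\mathbf x_i\ge0)\hat{\mathbf x}_i$.

First fix the data and let $n\to\infty$. Since $0\le\phi_t\le t$, a round with residual $\mathbf r$ moves each neuron by $O(n^{-1/2}\|\mathbf r\|)$ and each output by $O(\|\mathbf r\|)$. Over a fixed number of rounds, every neuron therefore stays within $O(n^{-1/2})$ of its initial value.

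Only $o_P(n)$ neurons start that close to one of the hyperplanes $\mathbf x_i^\perp$. They contribute $o_P(1)$ to the kernel and to the output increments, and all other neurons act linearly. By the law of large numbers, the residuals converge to the solution of

$$\mathbf r^{(k+1)}=\mathbf r^{(k)}-\mathbf K\phi_{t_k}(\hat{\mathbf K})\mathbf r^{(k)},\qquad\mathbf r^{(0)}=\mathbf y, \tag{17}$$

where

$$K_{ij}=p_{ij}\mathbf x_i^\top\hat{\mathbf x}_j,\qquad\hat K_{ij}=p_{ij}\hat{\mathbf x}_i^\top\hat{\mathbf x}_j,\qquad p_{ij}=\frac14+\frac1{2\pi}\arcsin\frac{\mathbf x_i^\top\mathbf x_j}{\|\mathbf x_i\|\|\mathbf x_j\|}.$$

Now let $\mathbf J$ denote the $N\times d_1$ matrix with rows $\mathbf g_i$, and use the notation of Lemma 4 with $d=d_1$. Define

$$\mathbf K_0=\tfrac q4\big(\mathbf J\hat{\mathbf J}^\top/D+\mathbf I\big),\qquad\hat{\mathbf K}_0=\tfrac q4(\mathbf S+\mathbf I).$$

The diagonal entries of $\mathbf K-\mathbf K_0$ equal $(\|\hat{\mathbf x}_i\|^2-q)/4$ and have second moment $O(1/d_1)$. The off-diagonal entries equal $(p_{ij}-\frac14)\mathbf x_i^\top\hat{\mathbf x}_j$ and have second moment $O(1/d_1^2)$, by Cauchy–Schwarz. The same bounds hold for $\hat{\mathbf K}-\hat{\mathbf K}_0$. Both differences are thus $O_P(1)$ in Frobenius norm. All four matrices are $O_P(1)$ in operator norm, because $\mathbf J$ and $\hat{\mathbf J}$ each have independent centered sub-Gaussian entries.

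The function $\phi_t$ is Lipschitz on $[0,\infty)$, hence Lipschitz in Frobenius norm on positive semidefinite matrices. Replacing $(\mathbf K,\hat{\mathbf K})$ by $(\mathbf K_0,\hat{\mathbf K}_0)$ therefore changes the $k$-round linear map in (17) by $O_P(1)$ in Frobenius norm. Since the labels are independent signs, it changes $\mathbf r^{(k)}$ by $O_P(1)$, which is negligible relative to $\sqrt N$.

Because $\frac q4\phi_t(\frac q4h)=\phi_{qt/4}(h)$, the resulting recursion is (13) with $\rho=1$, $\xi=q/\gamma$, and a rescaled grid. Differentiating (12) in $\rho$ gives

$$\Theta=\frac{1-q}{2q}\left(\frac{2+\gamma}{\sqrt{(2+\gamma)^2-4\gamma}}-1\right).$$

Rearranging shows that $1-\Theta$ has the sign of $q(2+\gamma)^2-\gamma(1+q)^2$. Finally, $(2+\gamma)^2/\gamma$ is convex, tends to infinity at both ends of $(0,\infty)$, and has minimum $8$ at $\gamma=2$. For $q\in(0,1)$, the inequality $(1+q)^2>8q$ is equivalent to $q<3-2\sqrt2$. ∎
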